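# Bootstrap iteration can worsen simultaneous confidence intervals at high confidence levels under doubly Type-II censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Parametric bootstrap and fiducial simultaneous confidence intervals (SCIs) for all pairwise mean differences of $k$ two-parameter exponential distributions are studied for a fixed doubly censored design, as the nominal error $\alpha$ tends to zero. When the samples contain equally many observed failures, the worst-case error probability is of order $\alpha$ for the fiducial SCIs and $\sqrt\alpha$ for the bootstrap SCIs. For the $j$-fold iterated bootstrap, with $j$ fixed and $k\ge 2^{j-1}$ or $k\le3$, it is $\alpha^{\max(2^{-j},1/k)}$ up to logarithmic factors. Each iteration therefore takes a square root of the error until the exponent reaches $1/k$. A further lower bound, for a common design with heavy right censoring, holds for all $k$ and $j$ at any fixed unequal scales.

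## 1 Introduction

The two-parameter exponential law models lifetimes with a guarantee period followed by a constant failure rate. Consider $k\ge2$ independent populations with densities
$$
f_i(x)=\frac1{\sigma_i}\exp\Big(-\frac{x-\mu_i}{\sigma_i}\Big),\qquad x>\mu_i,
$$
and means $\theta_i=\mu_i+\sigma_i$. The aim is to cover all differences $\theta_i-\theta_l$ at once with probability $1-\alpha$.

Li, Song and Shi [8] gave parametric bootstrap (PB) SCIs for complete samples. Patra and Patra [9] treated doubly Type-II censored samples, studentizing by either the sum or the maximum of two variance estimates. They also constructed fiducial SCIs, following Hannig, Iyer and Patterson [6]. Their theorems concern large samples at fixed $\alpha$, and their simulations favour the PB intervals, which are shorter.

The standard way to improve a bootstrap interval is to iterate the bootstrap. Beran [2] and Hall and Martin [5] showed that, in regular problems, each iteration reduces the large-sample order of the coverage error. Beran [3] applied this to simultaneous confidence sets. There are also some warnings. Jiao and Han [7] showed that iterated bootstrap bias correction can diverge. Van Garderen and van Giersbergen [11] observed numerically that a second bootstrap can aggravate undercoverage in mediation analysis.

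Small values of $\alpha$ arise when an error budget is divided among many experiments. Fan, Hall and Yao [4] studied how small a level the bootstrap can calibrate in large samples. Zholud [12] found the extreme tails of Student and Welch statistics at fixed sample size, and Lemma 1 below is an elementary estimate of the same kind. Adusah and Brooks [1] found by simulation that Welch's test is liberal in very small samples. In contrast, Taraldsen [10] proved that the fiducial interval for one linear combination of normal means is always valid. To our knowledge, the worst-case order of the error of iterated bootstrap SCIs has not been determined.

In sample $i$, only the order statistics $X_{i(r_i)}\le\dots\le X_{i(s_i)}$ of $n_i$ lifetimes are observed. Put $m_i=s_i-r_i\ge1$ and label the samples so that $m_1\le\dots\le m_k$. The sufficient statistics are
$$
X_i=X_{i(r_i)}=\mu_i+\sigma_iZ_i,\qquad 
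V_i=\sum_{h=r_i+1}^{s_i}(n_i-h+1)(X_{i(h)}-X_{i(h-1)})=\sigma_iG_i .
$$
Here $Z_i$ is the $r_i$-th smallest of $n_i$ standard exponentials, $G_i\sim\mathrm{Gamma}(m_i,1)$, and all these variables are independent. If all $m_i=m$, then $\Gamma=\sum G_i$ is independent of $w=(\log(G_i/G_k))_{i<k}$, whose density is proportional to
$$
e^{m\sum w_i}\Big(1+\sum e^{w_i}\Big)^{-km}. \tag{1}
$$

We show that the large-sample guarantee for the PB intervals cannot be strengthened to a finite-sample error bound $C\alpha$, and that iteration can make the order worse. For example, with eight groups and equal $m_i$, the single, double and triple bootstrap have worst-case errors $\alpha^{1/2}$, $\alpha^{1/4}$ and $\alpha^{1/8}$, up to logarithms.

The reason is as follows. With many groups, the bootstrap is very conservative when the true scales are nearly equal. The next iteration therefore shortens the intervals whenever the *estimated* scales are nearly equal. But such estimates also occur when one large scale has been badly underestimated, and there the intervals were already too short.

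Section 2 treats the bootstrap SCIs and Section 3 the fiducial SCIs. Section 4 relates the results to the simulations in [9]. Three lemmas are proved in the Appendix.

## 2 Parametric bootstrap SCIs at high confidence levels

The unbiased estimators of $\theta_i$ and $\mathrm{Var}(\delta_i)$ used in [9] are $\delta_i=X_i+b_iV_i$ and $A_i=\lambda_iV_i^2$, where
$$
b_i=\frac{1-\mathbb EZ_i}{m_i},\qquad \lambda_i=\frac{\mathrm{Var}(Z_i)+m_ib_i^2}{m_i(m_i+1)} .
$$
Let $D_{il}$ be either $\sqrt{A_i+A_l}$ or $\sqrt{A_i\vee A_l}$, where $\vee$ denotes the maximum. All our results hold for both choices. Define
$$
T=\max_{i\ne l}\frac{|(\delta_i-\delta_l)-(\theta_i-\theta_l)|}{D_{il}}
=\max_{i\ne l}\frac{|\sigma_i(Z_i-1)-\sigma_l(Z_l-1)+b_iV_i-b_lV_l|}{D_{il}} .
$$
The law $\mathbb P_\sigma$ of $(T,V)$ does not involve the locations. Multiplying all scales by one number leaves $T$ unchanged.

Unless stated otherwise, $c$ and $C$ are positive constants that may depend on $k$, the design and the number of iterations, but not on $\alpha$ or $\sigma$. We write
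$$
\mathrm{sp}(\sigma)=\log\frac{\max\sigma_i}{\min\sigma_i},\qquad R=1+\sum Z_i,\qquad J=\max_{i\ne l}\frac{\sigma_i\vee\sigma_l}{V_i\vee V_l}.
$$
For $d\in[0,\infty)^k$, let
$$
\mathcal E(d)=\{e^{-d_i-1}\le G_i\le e^{-d_i}\text{ for all }i,\ \ T\ge J\}.
$$
By Lemma 1,
$$
\mathbb P_\sigma(\mathcal E(d))\ge c\exp\Big(-\sum m_id_i\Big). \tag{2}
$$

### 2.1 SCIs using a single bootstrap

Let $p_1(t,v)=\mathbb P_v(T\ge t)$. The PB SCIs are
$$
(\delta_i-\delta_l)\pm q_1D_{il},\qquad q_1=\inf\{t:p_1(t,V)\le\alpha\}.
$$
All resampling probabilities are taken to be exact, so there is no Monte Carlo error. Given $V$, the law of $T$ is continuous. Hence the probability that some interval misses its target is
$$
H_1(\alpha,\sigma)=\mathbb P_\sigma(p_1(T,V)\le\alpha).
$$
This procedure resamples with scales $V_i$, as in [9]. One may instead use $V_i/m_i$. The two versions agree when the $m_i$ are equal, and the next theorem and its proof apply to both.

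**Theorem 1.** *For every fixed design and all sufficiently small $\alpha$,*
$$
c\,\alpha^{m_1/(m_1+m_2)}\le\sup_\sigma H_1(\alpha,\sigma)\le C\,\alpha^{m_1/(m_1+m_2)} .
$$

**Proof.** Let $t\ge1$. Taking $d=(\log t,\log t,0,\dots,0)$ in (2) gives $p_1(t,v)\ge ct^{-m_1-m_2}$ for every $v$. So an error requires $T\ge c\alpha^{-1/(m_1+m_2)}$, and the upper bound follows from Lemma 1(i).

For the lower bound, take $\sigma=(t,1,\dots,1)$ and $d=(\log t,0,\dots,0)$. The event $\mathcal E(d)$ has probability at least $ct^{-m_1}$. On it, $\mathrm{sp}(V)\le1$ and $T\ge t$, so Lemma 1(i) gives $p_1(T,V)\le Ct^{-m_1-m_2}$. Choose $t$ to make this last bound equal to $\alpha$. ∎

### 2.2 SCIs using the iterated bootstrap

The following is the prepivoting scheme of [2].

**Computational procedure.** Start from $p_1$, and for $j=1,2,\dots$ proceed as follows.

1. Form the $j$-fold SCIs $(\delta_i-\delta_l)\pm q_jD_{il}$, where $q_j=\inf\{t:p_j(t,V)\le\alpha\}$.
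2. Compute their error probability $H_j(\alpha,\sigma)=\mathbb P_\sigma(p_j(T,V)\le\alpha)$.
3. Calibrate at the estimated scales by setting $p_{j+1}(t,v)=H_j(p_j(t,v),v)$.

Each $p_j$ is nonincreasing in $t$ and depends on $v$ only through the ratios of its coordinates.

**Theorem 2.** *Fix $j\ge1$ and a design with $m_1=\dots=m_k=m$. Put $\gamma=\max(2^{-j},1/k)$. The following hold for all sufficiently small $\alpha$.*

*(a) For every $k\ge 2$,*
$$\sup_\sigma H_j(\alpha,\sigma)\le\alpha^\gamma(\log(1/\alpha))^{C}.$$

*(b) If $k\ge2^{j-1}$ or $k\le3$, then*
$$\sup_\sigma H_j(\alpha,\sigma)\ge\alpha^\gamma(\log(1/\alpha))^{-C}.$$

*(c) If $k\ge2^j$, then at each fixed $\sigma$, with constants depending on $\sigma$,*
$$H_j(\alpha,\sigma)=\alpha^{\min(2,\,k/2^j)}(\log(1/\alpha))^{O(1)}.$$

**Proof.** We work on a logarithmic scale. Put $x=\log\sigma$, $y=\log V$ and $a_i=x_i-y_i=-\log G_i$, and write $\mathbb P_x$ for $\mathbb P_\sigma$. Let $\Lambda_0(u,y)=u$, and let $\Lambda_j(u,y)=-m^{-1}\log p_j(e^u,e^y)$ for $j\ge1$. For $j\ge0$ define
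$$
L_j=\Lambda_j(\log T,y),\qquad I_j(L,x)=-m^{-1}\log\mathbb P_x(L_j\ge L).
$$
The functions $\Lambda_j$ and $I_j$ are nondecreasing in their first arguments, and
$$
\Lambda_{j+1}(u,y)=I_j(\Lambda_j(u,y),y). \tag{3}
$$
For $j\ge1$ and $\alpha=e^{-mL}$, we have $H_j(\alpha,\sigma)=e^{-mI_j(L,x)}$. Write $\psi=\psi(L)=\log(2+L)$ for $L\ge0$. It suffices to estimate $I_j$ to within $O(\psi)$.

Let $\xi_1\le\dots\le\xi_k$ be the ordered values of the positive parts $a_i^+$, and let $N=\sum\xi_i$. The $a_i^+$ are independent, and each is stochastically smaller than an exponential variable of rate $m$. Comparison with a sum of $k+1$ such variables gives
$$
\mathbb P(N\ge L)\le\mathbb E\min\{1,e^{-m(L-N)}\}\le e^{-m(L-C\psi)}. \tag{4}
$$
Since $R+\Gamma$ has an exponential moment, the event
$$
\Omega=\{N\le3L,\ R+\Gamma\le C(2+L)\}
$$
satisfies $\mathbb P(\Omega^c)\le Ce^{-2mL}$ for a suitable $C$. This is negligible in every estimate below.

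Let $\rho_i(x)$ be the $i$-th largest coordinate of $x$ minus the smallest, with $\rho_0=\infty$. On $\Omega$ we have $a_i=a_i^++O(\psi)$, and Lemma 1(i) gives
$$
\log T\le\xi_k+C\psi\ \text{ always},\qquad 
\log T\le\xi_{k-1}+C_\eta\psi\ \text{ if }\rho_1(x)\le\eta. \tag{5}
$$
Put $g_i(t)=\max\{t,2t-\rho_i(y)\}$. Lemma 2 shows that, for $0\le j\le k-1$, $u\ge0$ and all $y$,
$$
\min\{u,\rho_j(y)\}-C\psi(u)\le\Lambda_j(u,y)\le g_j\circ\dots\circ g_1(u)+C\psi(u). \tag{6}
$$

*Step 1: proof of (a).* Suppose $2^j\le k$. Then $j\le k-1$, so (5) and (6) give $L_j\le2^jN+C\psi$ on $\Omega$. By (4), $I_j(L,x)\ge2^{-j}L-C\psi$ for all $x$. For arbitrary $j\ge1$, (5) and Lemma 3 with $\kappa=k$ give $I_j(L,x)\ge L/k-C\psi$. This proves (a).

*Step 2: nearly equal scales.* Let $j\ge0$, $2^j\le k$ and $\rho_1(x)\le\eta$, and allow the constants to depend on $\eta$. On $\Omega$,
$$
\rho_i(y)=\xi_k-\xi_i+O(\psi)\ge\xi_{k-1}-\xi_i-C\psi .
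$$
Thus $g_i(\xi_{k-1}+s)\le\xi_{k-1}+2s+\xi_i+C\psi$ for $s\ge0$. By (5) and (6),
$$
L_j\le\xi_{k-1}+\sum_{i=1}^j2^{j-i}\xi_i+C\psi .
$$
Put $\chi=\min(2,k/2^j)$. We claim that
$$
\chi\Big(\xi_{k-1}+\sum_{i=1}^j2^{j-i}\xi_i\Big)\le\sum_{i=1}^k\xi_i .
$$
By linearity, it is enough to check vectors consisting of $t$ zeros followed by $k-t$ ones.

- If $t\ge k-1$, the left side is zero.
- If $j\le t\le k-2$, it equals $\chi\le2\le k-t$.
- If $t<j$, it equals $\chi2^{j-t}\le k2^{-t}\le k-t$. The last inequality holds because $(k-t)(1+t)\ge k$.

Consequently
$$
\chi L_j\le N+C\psi\quad\text{on }\Omega, \tag{7}
$$
and (4) yields
$$
I_j(L,x)\ge\min(2,k/2^j)\,L-C\psi\qquad\text{if }\rho_1(x)\le\eta. \tag{8}
$$
Say that $S(j,\kappa)$ holds if
$$
\Lambda_j(u,y)\ge\kappa u-C\psi(u)\qquad\text{whenever }u\ge0\text{ and }\rho_1(y)\le1 .
$$
Clearly $S(0,1)$ holds. By (3), (8) and induction,
$$
S(j,\min(2^j,k))\ \text{ holds whenever }2^{j-1}\le k. \tag{9}
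$$

*Step 3: unequal scales that look equal.* Assume $S(j,\kappa)$. Put $u=L/\kappa+K\psi$, with $K$ so large that $\log T\ge u$ and $\rho_1(y)\le1$ together imply $L_j\ge L$. Both conditions hold on $\mathcal E(d)$ when $x=d=(u,0,\dots,0)$. Hence (2) gives
$$
\inf_xI_j(L,x)\le L/\kappa+C\psi. \tag{10}
$$
Together with (9), this proves (b) for $k\ge2^{j-1}$.

For general $x$, take $d_i=x_i-h$, where $h=\min\{\min_i x_i,\ \max_i x_i-u\}$. The same two conditions hold on $\mathcal E(d)$. With $\Delta(x)=\sum_i(x_i-\min_l x_l)$, we have $\sum d_i\le\max\{ku,\Delta(x)\}$. Therefore $S(j,\kappa)$ also implies
$$
I_j(L,x)\le\max\{kL/\kappa,\ \Delta(x)\}+C\psi\qquad\text{for all }x. \tag{11}
$$
If $2^j\le k\le2^{j+1}$, then (8), (9) and (11) prove (c). If $k>2^{j+1}$, Lemma 2 gives $I_j(L,x)\le2L+C\psi$, which again matches (8).

*Step 4: all $j$ when $k\le3$.* By (9), $S(1,2)$ and $S(2,k)$ hold. Suppose that $j\ge2$ and that $S(i,k)$ holds for $2\le i\le j$.

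Take $\rho_1(x)\le1$ and work on $\Omega$. By (7), $kL_1/2\le N+C\psi$. Also $\Delta(y)=k\xi_k-N+O(\psi)$. Both quantities are $O(1+L)$, so repeated use of (3) and (11) gives
$$
L_j\le\max\{N,\ k\xi_k-N\}+C_1\psi .
$$
If $L_j\ge L$, then either $N\ge L-C_1\psi$ or $k\xi_k>2N$. In the second case, the inequality $k(\xi_k+\xi_{k-1})\le3N$ gives $k\xi_{k-1}<N$. Then $k\log T\le N+C\psi$ by (5).

We bound the first case by (4), and the second by Lemma 3 with $\kappa=1$. This gives $I_j(L,x)\ge L-C\psi$ whenever $\rho_1(x)\le1$. By (3), $S(j+1,k)$ holds. Induction and (10) complete the proof of (b). ∎

### 2.3 SCIs under heavy censoring

The worst-case scales in Theorems 1 and 2 move with $\alpha$. We now consider many units on test with only a few observed failures. Here a lower bound holds at fixed scales, for every number of groups and iterations. It is of larger order than $\alpha$ whenever $k\le2m$.

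**Theorem 3.** *Fix $k\ge2$, $j\ge1$, ranks $r<s$, and scales $\sigma$ that are not all equal. Let every sample have design $(n,r,s)$, and put $m=s-r$. There are $c,C>0$, independent of $n$ and $\alpha\in(0,1)$, such that*
$$
H_j(\alpha,\sigma)\ge c\,\alpha^{(k-1)/(2m)}\qquad\text{whenever }n\ge C\alpha^{-1/(2m)} .
$$

**Proof.** Every moment of $nZ_i$ is bounded in $n$. Choose $n_0\ge s$ so that $\mathbb EZ_i\le1/4$ for $n\ge n_0$. Then the common value $b$ of the $b_i$ lies in $[1/(2m),1/m]$, and the $\lambda_i$ are bounded above and away from zero. In this proof all constants, suprema and infima are uniform in $n\ge n_0$.

*Step 1: uniform nondegeneracy.* Call a family of nondecreasing maps $h(\cdot,v):[0,1]\to[0,1]$ *regular* if

- $\sup_vh(\beta,v)\to0$ as $\beta\to0$, and $\inf_vh(\beta,v)\to1$ as $\beta\to1$;
- $\sup_vh(\beta,v)<1$ and $\inf_{\mathrm{sp}(v)\ge\eta}h(\beta,v)>0$, for all $\beta\in(0,1)$ and $\eta>0$.

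Compositions of regular families are regular. Put $p_0(t,v)=1/(1+t)$, so that the recursion of Section 2.2 starts at $j=0$. The family $H_0$ has the four required properties, for the following reasons.

1. The bound $\mathbb P_v(T\ge t)\le Ct^{-m}$ of Lemma 1(i) is uniform in $n$.
2. Normalize so that $v_1=\max v_i=1$. The signed numerator for the pair $(1,2)$ is $bG_1$ plus an independent variable, so its density is bounded. Since $D_{12}\le C\Gamma$, we get $\mathbb P_v(T\le t)\le\mathbb P(\Gamma>t^{-1/2})+C\sqrt t$.
3. We have $T\le C\max_i|b+(Z_i-1)/G_i|$. This is small when each $Z_i\le1/2$ and each $G_i$ is close to $(1-Z_i)/b\in[m/2,2m]$. Hence $\inf_v\mathbb P_v(T<t)>0$ for $t>0$.
4. Suppose $v_1=1$ and $v_2\le e^{-\eta}$. Then $v_1(Z_1-1)-v_2(Z_2-1)\le Z_1-1+e^{-\eta}$. So $T\ge t$ as soon as $Z_1$ and $\Gamma$ are below a constant depending on $t$ and $\eta$. The probability of this is bounded below.

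Suppose that $H_0,\dots,H_{i-1}$ are regular, and let $h=H_{i-1}\circ\dots\circ H_0$. Then
$$
H_i(\beta,v)=\mathbb P_v\big(h(1/(1+T),V)\le\beta\big).
$$
If $\sup_vh(\beta',v)\le\beta$, then $H_i(\beta,v)\ge H_0(\beta',v)$. Such a $\beta'>0$ exists for each $\beta>0$, and it may be taken to tend to one with $\beta$. This gives both statements about infima.

For $\beta<1$, choose $\beta'<1$ with $\inf_vh(\beta',v)>\beta$. Then $H_i(\beta,v)\le H_0(\beta',v)$, which is bounded away from one. Finally, for any $\beta',\eta\in(0,1)$ and all sufficiently small $\beta$,
$$
H_i(\beta,v)\le H_0(\beta',v)+\mathbb P_v(\mathrm{sp}(V)<\eta)\le H_0(\beta',v)+C\eta .
$$
Thus every $H_i$ is regular.

*Step 2: bounded critical values near equal scales.* Let $\tau(V)=\max_{i\ne l}|b(V_i-V_l)|/D_{il}$. Then $\tau\le B$ for a constant $B$, and $\tau(v)\le C\,\mathrm{sp}(v)$. There are $\varepsilon,\beta\in(0,1)$ such that
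$$
p_i(\tau(v)+\varepsilon,v)>\beta\qquad\text{for all }v\text{ and }1\le i\le j. \tag{12}
$$
Indeed, regularity lets us choose $\varepsilon$ with $p_i(2\varepsilon,v)\ge1/2$ for all $v$, which handles $\tau(v)\le\varepsilon$. For the remaining $v$ we have $\mathrm{sp}(v)\ge\varepsilon/C$, so $p_i(B+1,v)$ is bounded below.

Now let $\mathrm{sp}(v)\le\eta\le1$. Under $\mathbb P_v$,
$$
T\le\tau(V)+\frac{C(\eta+\sum Z_i)}{\min_{i\ne l}(G_i\vee G_l)} .
$$
Conditioning on the $Z_i$ gives
$$
\mathbb P_v(T>\tau(V)+\varepsilon)\le C(\eta+1/n)^{2m}=:\pi .
$$
Take $\eta=c_0\alpha^{1/(2m)}$ and $n\ge1/\eta$, with $c_0$ so small that $n\ge n_0$ and $\pi\le\alpha\beta$. Then $p_1(B+1,v)\le\pi$, and (12) gives $H_i(\pi,v)\le\pi$ for $1\le i\le j$. By induction, $p_j(B+1,v)\le\pi\le\alpha$.

*Step 3: the error event.* It follows that
$$
H_j(\alpha,\sigma)\ge\mathbb P_\sigma(\mathrm{sp}(V)\le\eta,\ T\ge B+1).
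$$
By item 4 of Step 1, $T\ge B+1$ on an event that is determined by $(Z,\Gamma)$ and has probability at least $c$. That event is independent of $\{\mathrm{sp}(V)\le\eta\}$, which by (1) has probability at least $c\eta^{k-1}$. ∎

## 3 Simultaneous fiducial generalized confidence intervals

Write $\delta_i-\theta_i=V_iU_i$, where $U_i=b_i+(Z_i-1)/G_i$, and let the $U_i^*$ be independent copies of the $U_i$. The fiducial SCIs of [9] are $(\delta_i-\delta_l)\pm f_\alpha D_{il}$. Here $f_\alpha$ is the $(1-\alpha)$-quantile, given the data, of
$$
F=\max_{i\ne l}|V_iU_i^*-V_lU_l^*|/D_{il}.
$$
These intervals do not suffer the losses found in Section 2.

**Theorem 4.** *For every fixed design and all sufficiently small $\alpha$,*
$$
c\alpha\le\sup_\sigma\mathbb P_\sigma(T>f_\alpha)\le C\alpha .
$$
*For the designs of Theorem 3, the upper bound is uniform in $n$.*

**Proof.** Conditioning on $Z_i$ gives
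$$
ct^{-m_i}\le\mathbb P(|U_i|>t)\le Ct^{-m_i},\qquad t\ge1. \tag{13}
$$
For fixed $r_i$ and $s_i$, the constants are uniform in $n_i$. This is because $Z_i$ has bounded moments and $\mathbb P(Z_i\le1/2)$ is bounded below.

Given the data, $|V_iU_i^*-V_lU_l^*|>f_\alpha D_{il}$ has probability at most $\alpha$. Conditioning also on $U_l^*$, we find an interval of half-length $f_\alpha D_{il}/V_i$ that contains $U_i^*$ with probability at least $1-\alpha$. For $\alpha<1/2$ it contains the median of $U_i$, which is bounded by (13). The lower bound in (13) then forces $f_\alpha D_{il}\ge cV_i\alpha^{-1/m_i}$ for small $\alpha$. The same holds with $i$ and $l$ exchanged.

An error therefore requires $|U_i|>(c/2)\alpha^{-1/m_i}$ for some $i$. By (13), this has probability at most $C\alpha$.

Conversely, $F\le C\max|U_i^*|$, so $f_\alpha<t:=C\alpha^{-1/m_1}$. For $\sigma=(t,1,\dots,1)$, (2) gives $\mathbb P_\sigma(T\ge t)\ge c\alpha$. ∎

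**Remark 1.** For a fixed design, the proofs use only that the $b_i$ are constants and the $\lambda_i$ are positive constants. Theorems 1 and 2 and the first assertion of Theorem 4 therefore also cover maximum likelihood estimators. Replacing $Z_i-1$ by $Z_i$ gives the same results for the location differences $\mu_i-\mu_l$.

**Remark 2.** For $k\ge4$ and $2^{j-1}>k$, the worst-case exponent for a fixed design is not determined here. Theorem 2(a) shows only that it cannot fall below $1/k$. Nothing is claimed about $j\to\infty$ at fixed $\alpha$.

## 4 Relation to the simulation studies

We report no new simulations. The constants above have not been estimated, so the theorems give no numerical prediction at $\alpha=0.05$. They do bear on two findings of [9].

First, for four groups with nearly equal scales, $n_i=30$ and $10\%$ censoring at each end, [9] reports PB coverages of $0.9682$ (sum) and $0.9815$ (maximum) at nominal level $0.95$. This agrees in direction with Theorem 2(c), which gives error about $\alpha^2$ at fixed scales. A second bootstrap corrects for this overcoverage, and in doing so raises the worst-case error from about $\alpha^{1/2}$ to about $\alpha^{1/4}$.

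Second, the PB intervals in [9] have smaller volume than the fiducial intervals. The proof of Theorem 1 shows that any critical value which stays below $t\ge1$ on $\{\mathrm{sp}(V)\le1\}$ has worst-case error at least $ct^{-m_1}$. To have error $O(\alpha)$, a critical value must therefore reach the order $\alpha^{-1/m_1}$ on that set. The fiducial critical value never exceeds this order, while the PB critical value there is only of order $\alpha^{-1/(m_1+m_2)}$.

## A Appendix

**Lemma 1.** *For any fixed design, the following hold.*

*(i) We have $T\le C(1+RJ)$ and*
$$
J\le\max_i\frac1{G_i},\qquad J\le e^{\mathrm{sp}(\sigma)}\max_{i\ne l}\frac1{G_i\vee G_l}.
$$
*For $t\ge1$, $\mathbb P_\sigma(T\ge t)\le Ct^{-m_1}$. If $\mathrm{sp}(\sigma)\le\eta$, then $\mathbb P_\sigma(T\ge t)\le C_\eta t^{-m_1-m_2}$.*

*(ii) If all $G_i\le1$, then $\mathbb P_\sigma(T\ge J\mid G)\ge c$. Consequently (2) holds.*

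**Proof.** (i) The ratio $D_{il}/(V_i\vee V_l)$ lies between positive constants, which gives the bound on $T$. The bounds on $J$ follow from $V_i=\sigma_iG_i$. For the tail bounds, condition on $R$, which has all moments, and use $\mathbb P(G_i\le g)\le g^{m_i}$.

(ii) Given $G$, choose a pair attaining $J$, with $\sigma_i\ge\sigma_l$. If $Z_i\ge K$ and $Z_l\le1$, its numerator in $T$ is at least $\sigma_i(K-1-|b_i|-|b_l|)$. For a large constant $K$, this implies $T\ge J$. The condition on $(Z_i,Z_l)$ has positive probability. Finally, $\mathbb P(e^{-d_i-1}\le G_i\le e^{-d_i})\ge ce^{-m_id_i}$. ∎

The next two lemmas assume $m_i=m$ and use the notation of the proof of Theorem 2. From that proof they use only (3)–(5) and the basic properties of $\Omega$.

**Lemma 2.** *For $1\le j\le k-1$, $L\ge0$ and all $x$,*
$$
\min\{L,\rho_j(x)\}-C\psi\le I_{j-1}(L,x)\le\max\{L,\,2L-\rho_j(x)\}+C\psi. \tag{14}
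$$
*Moreover, (6) holds for $0\le j\le k-1$.*

**Proof.** For $j=0$, (6) is trivial. By (3), the bounds (6) for $j-1$ and (14) for $j$ imply (6) for $j$. This uses that $\rho_j\le\rho_{j-1}$, and that $g_j$ is increasing and 2-Lipschitz with $g_j(0)=0$. It remains to deduce (14) from (6) for $j-1$. Relabel so that $x_1\ge\dots\ge x_k$.

For the upper bound, put $u=L+K\psi$. Take
$$
d_1=u,\qquad d_k=(u-\rho_j(x))^++1,
$$
and $d_i=0$ otherwise. On $\mathcal E(d)$ we have $y_1\le x_1-u$ and $y_k\le x_j-u-1$, so the pair $(1,k)$ gives $\log T\ge u$. The $j-1$ coordinates $y_2,\dots,y_j$ are at least $x_j-1$, so $\rho_{j-1}(y)\ge u$. By (6), $L_{j-1}\ge u-C\psi(u)\ge L$ when $K$ is large. Now apply (2).

For the lower bound, monotonicity lets us assume $L\le\rho_j(x)$. Work on $\Omega\cap\{N\le L-K\psi\}$. After discarding an index with the largest $a_i^+$, at least $j-1$ of the indices $1,\dots,j$ remain. Each satisfies $y_i\ge x_j-(N-\xi_k)$. Also $y_k\le x_k+C\psi$. Hence
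$$
\rho_{j-1}(y)\ge L-N+\xi_k-C\psi\ge\xi_k+(K-C)\psi .
$$
By (5), $\log T\le u:=\xi_k+C\psi$. For large $K$ we have $u\le\rho_{j-1}(y)$, so $g_i(u)=u$ for all $i\le j-1$. Then (6) gives $L_{j-1}\le N+C\psi<L$, because the constants $C$ do not depend on $K$. Thus
$$
\mathbb P_x(L_{j-1}\ge L)\le\mathbb P(\Omega^c)+\mathbb P(N>L-K\psi),
$$
and (4) finishes the proof. ∎

**Lemma 3.** *Fix $j\ge1$, $\kappa\ge1$ and $K>0$. For all $x$ and $L\ge0$,*
$$
\mathbb P_x(L_j\ge L,\ k\log T\le\kappa N+K\psi)\le e^{-m(L/\kappa-C\psi)},
$$
*where $C$ may depend on $\kappa$ and $K$.*

**Proof.** Regard each $\Lambda_i$ as a function of $u$ and $\zeta=(y_l-y_k)_{l<k}$. The vector $\zeta$ is a translate of $w$ in (1). It is therefore independent of $(Z,\Gamma)$, and its log-density is Lipschitz, uniformly in $x$.

Fix a unit lattice cube $Q\subset\mathbb R^{k-1}$. Let $\nu$ be the probability measure $km\,e^{-kmu}\,du\,d\zeta$ on $[0,\infty)\times Q$. Consider any parameter whose log-ratios lie in $Q$. Under it, the density of $\zeta$ on $Q$ is at least $c$. Moreover, $\Gamma\le e^{-u}$ implies $J\ge e^u$, so Lemma 1(ii) gives
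$$
\mathbb P(\log T\ge u\mid\zeta)\ge ce^{-kmu},\qquad u\ge0 .
$$
Hence $\mathbb P((\log T,\zeta)\in\mathcal B)\ge c\,\nu(\mathcal B)$ for every Borel set $\mathcal B$ that is closed under increasing the first coordinate. In particular, for $u\ge0$ and $\zeta\in Q$,
$$
e^{-m\Lambda_j(u,\zeta)}\ge c\,\nu\{\Lambda_{j-1}\ge\Lambda_{j-1}(u,\zeta)\}.
$$
When $(u,\zeta)$ is drawn from $\nu$, the probability on the right is a valid $p$-value. It follows that $\nu\{\Lambda_j\ge L\}\le Ce^{-mL}$. By monotonicity in $u$,
$$
\mathrm{Leb}\{\zeta\in Q:\Lambda_j(u,\zeta)\ge L\}\le Ce^{-m(L-ku)},\qquad u\ge0. \tag{15}
$$
The constant does not depend on $Q$.

Now let $x$ be arbitrary, and condition on $\Gamma$ and on the cube containing $\zeta$. The conditional density of $\zeta$ is at most $C$. The conditioning determines each $\log G_i$ to within $2$, so it determines a number $\widetilde N$ with $N\le\widetilde N\le N+2k$. Apply (15) with $u=(\kappa\widetilde N+K\psi)/k$. The probability in the lemma is then at most
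$$
e^{C\psi}\,\mathbb E\min\{1,e^{-m(L-\kappa N)}\}\le e^{C\psi}\,\mathbb E\min\{1,e^{-m(L/\kappa-N)}\}.
$$
The result follows from (4). ∎
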